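\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{listings}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\makeatletter
\renewcommand\@biblabel[1]{\relax}
\makeatother

\begin{document}

\title{Lower bounds and faster algorithms for maximal matching under a piecewise Lipschitz caliper}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how fast the largest number of disjoint treated--control pairs can be formed from $N$ subjects sorted by a scalar score. The caliper is a function of the two scores, Lipschitz with constant 1 in each argument on each of $W$ intervals, $2\le W\le N$. For calipers that jump only upwards, Ruzankin gave an algorithm with $O(NW)$ operations. We reduce this to $O(N\log W)$ and show that this is the limit. If the caliper is known only through its values, the best deterministic algorithm evaluates it $\frac12N\log_2W$ times in the worst case, up to an additive term of at most $3N$.

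If jumps in both directions are allowed, the required number of evaluations is of order $NW$. We attain this order with $O(NW^2)$ operations, so matching still takes linear time for every fixed $W$. For a continuous caliper with Lipschitz constant $1+\varepsilon$, every treated--control pair may have to be examined.
\end{abstract}

\section*{Introduction}

In an observational study, treated and control subjects usually differ in their background variables. Rosenbaum and Rubin (1983) showed that these variables are balanced by a single number, the propensity score. One therefore compares pairs consisting of a treated and a control subject with close scores. The admissible distance within a pair is called the caliper. It may be allowed to depend on the scores, since controls can be plentiful in one part of the range and scarce in another.

Ruzankin (2017) considered forming as many pairs as possible under a variable caliper. For $N$ sorted scores, his Algorithm~A takes $O(N)$ operations if the caliper is Lipschitz with constant 1. His Algorithm~D takes $O(NW)$ operations if the caliper has this property on each of $W$ intervals and jumps only upwards between them. This leaves three questions. Is the factor $W$ necessary? Does the direction of the jumps matter? Can the constant 1 be increased?

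We answer them in the worst case, for a caliper which the algorithm learns by evaluating it. The factor $W$ can be replaced by $\log W$, and by nothing smaller. With jumps in both directions, the number of evaluations rises to the order $NW$, but the running time remains linear in $N$ for fixed $W$. Any Lipschitz constant above 1 makes the number of evaluations quadratic.

Greedy matching of this kind goes back to Glover (1967), whose algorithm was applied to calipers by Yu et al.\ (2020). With upward jumps, $N$ binary searches reduce our problem to matching overlapping red and blue intervals, which Chen et al.\ (2001) solve in $O(N\log\log N)$ operations for sorted input. Thus earlier results give $O(N\min\{W,\log N\})$ operations. For arbitrary jumps one can use network flows (Cabello et al., 2023), but the resulting bound is not linear in $N$. The closest lower bound we know is that of Angrick et al.\ (2026). It rests on the $(\min,+)$-convolution conjecture and concerns another task, that of finding the minimal constant caliper for all numbers of pairs at once.

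Sec.~1 describes the model and classifies the calipers by complexity. Secs.~2, 3 and 4 treat upward jumps, arbitrary jumps and continuous calipers, respectively. The proofs are collected in Sec.~5.

\section{Matching under a variable caliper}

Let $X_1\le\cdots\le X_K$ and $Y_1\le\cdots\le Y_L$ be the scores of the treated and control subjects, $N=K+L$, and let $c(x,y)\ge0$ be the caliper. A pair $(i,j)$ is \emph{feasible} if $|X_i-Y_j|\le c(X_i,Y_j)$; its subjects are then \emph{partners} of each other. A matching is a set of disjoint feasible pairs. We call it \emph{maximal} if it has the largest possible number of pairs, and denote this number by $M$. Logarithms are to base 2.

The Lipschitz condition consists of four inequalities, in which $t>0$:
\begin{align}
c(x+t,y)&\ge c(x,y)-t,\tag{L1}\\
c(x,y+t)&\le c(x,y)+t,\tag{L2}\\
c(x+t,y)&\le c(x,y)+t,\tag{L3}\\
c(x,y+t)&\ge c(x,y)-t.\tag{L4}
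\end{align}
Let the real line be divided into at most $W$ intervals, called \emph{pieces}, where $2\le W\le N$. The caliper is \emph{piecewise Lipschitz} if each inequality holds whenever the argument being changed stays within one piece. An inequality is \emph{global} if it holds for all $x$, $y$ and $t>0$.

Algorithm~A requires all four inequalities to be global. It repeatedly takes the first remaining subject of each group, matches the two if possible, and otherwise discards the earlier one. Algorithm~D requires a piecewise Lipschitz caliper with (L1) and (L4) global. (Ruzankin uses $U$ and $V$ break points for the two arguments. Merging them gives $W=O(U+V)$.)

An algorithm receives the sorted scores and the pieces, and may \emph{evaluate} $c(X_i,Y_j)$ for pairs of its choice. An evaluation, an arithmetic operation or comparison of real numbers, and an operation on words of $O(\log N)$ bits each count as one operation. A randomized algorithm has \emph{error} $\eta<1/2$ on a class of calipers if, for every input from the class, it returns the number $M$ with probability at least $1-\eta$. Its \emph{cost} is the expected number of evaluations on the worst input with $N$ subjects. Deterministic algorithms are included, with $\eta=0$.

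\begin{theorem}\label{thclass}
Let $S$ be a subset of the inequalities {\rm(L1)--(L4)}. Consider the piecewise Lipschitz calipers for which the inequalities in $S$ are global. The least cost on this class, both for deterministic algorithms and for algorithms with error $1/3$, is
\begin{enumerate}
\item $\Theta(N)$ if $S$ contains all four inequalities;
\item $\Theta(N\log W)$ if $S$ does not contain all four, but contains at least one of {\rm(L1), (L2)} and at least one of {\rm(L3), (L4)};
\item $\Theta(NW)$ otherwise.
\end{enumerate}
These orders are attained by deterministic algorithms that construct a maximal matching in $O(N)$, $O(N\log W)$ and $O(NW^2)$ operations, respectively. All the implied constants are absolute.
\end{theorem}

The proof, given in Subsection~5.4, combines the results of the next three sections.

\section{The case of upward jumps}

\subsection{The algorithm}

Merge the two groups into one list ordered by score, keeping the order within each group. We write $p\prec q$ if subject $p$ precedes subject $q$. Words such as ``first'' and ``earlier'' refer to this list.

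The algorithm matches each subject to its first unmatched earlier partner. It locates this partner by steps of length $W$ followed by bisection, as in the merging method of Hwang and Lin (1972). Below, $F(p,l)$ means that $p$ is a partner of the $l$-th subject of the other group. A counter is kept for each piece and each group, and is initially zero. The second condition in an ``and'' is tested only when the first holds. We continue Ruzankin's lettering of the algorithms.

\medskip
\noindent{\bf Algorithm E.}
\begin{lstlisting}
function $\mathit{first}(p,q)$
   let $h$ stand for the counter of the piece and group of $p$
   while ($h+W<q$ and not $F(p,h+W)$) $h:=h+W$
   by bisection, return the least $l\in(h,\min\{h+W,q\}]$ with $F(p,l)$
end function

for (each subject $p$, in order)
   $q:=$ index of the last unmatched subject
        of the other group that precedes $p$
   if ($q$ exists and $F(p,q)$)
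      $l:=\mathit{first}(p,q)$
      match $p$ to the first unmatched subject
         of the other group with index at least $l$
   end if
end for
\end{lstlisting}

Unmatched subjects are found with the set union structure of Gabow and Tarjan (1985). It maintains a list of length $n$ under deletions and finds the nearest remaining element on either side of a given position. Any $m$ deletions and queries take $O(n+m)$ operations.

\begin{theorem}\label{thE}
For a piecewise Lipschitz caliper with {\rm(L1)} and {\rm(L4)} global, Algorithm~E constructs a maximal matching in $O(N+M\log W)$ operations. The number of evaluations is at most
$$M\log W+3N\le \tfrac12N\log W+3N.$$
\end{theorem}

The proof is given in Subsection~5.1.

\subsection{The lower bound}

The term $\frac12N\log W$ cannot be reduced, even if a third inequality is global.

\begin{theorem}\label{thlog}
On the piecewise Lipschitz calipers with {\rm(L1), (L3)} and {\rm(L4)} global, every algorithm with error $\eta$ has cost at least
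$$(1-2\eta)\,\tfrac12N\log W-3N.$$
\end{theorem}

The logarithm also appears when the caliper is known in advance. The next statement concerns a nondecreasing step function, one of the examples for which Algorithm~D was designed. Here the model is the algebraic computation tree, which uses arithmetic operations, square roots and comparisons.

\begin{theorem}\label{thtree}
Let $K=L\ge W$. There is a nonnegative nondecreasing step function $g$ with $W$ values such that every algebraic computation tree deciding from the sorted scores whether $M=K$ under the caliper $c(x,y)=g(y)$ has depth at least $\gamma N\log W-\gamma'N$. Here $\gamma,\gamma'>0$ are absolute constants.
\end{theorem}

Both proofs are given in Subsection~5.3.

\section{The case of arbitrary jumps}

\subsection{The algorithm}

A step caliper that is wide in both tails and narrow in the middle has jumps in both directions. Algorithms~D and E do not cover it. For such calipers we use the scaling scheme familiar from network problems (Gabow, 1985): solve a problem of half the size, double the solution, and correct the result.

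The difficulty is in choosing the half. If the caliper is narrow, keeping every second subject of each group may destroy all feasible pairs. Instead, we first run Algorithm~A separately in each piece. This divides the subjects of the piece into three ordered lists: the matched pairs, the unmatched treated subjects, and the unmatched controls. The subjects in the even-numbered items of all these lists form the \emph{even half} of the sample. The others form the \emph{odd half}.

We will show that $M$ differs by at most $11W$ from twice the maximal number of pairs in either half, however large $N$ is.

\medskip
\noindent{\bf Algorithm F.}
\begin{lstlisting}
if (there are at most $W$ subjects)
   $\mathcal M:=\emptyset$
else
   match the even half by Algorithm F
   $\mathcal M:=$ that matching, doubled as in Lemma 4
end if
while ($\mathcal M$ has an augmenting path) augment $\mathcal M$ along it
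\end{lstlisting}

\begin{theorem}\label{thF}
For every piecewise Lipschitz caliper, Algorithm~F constructs a maximal matching with $O(NW)$ evaluations and $O(NW^2)$ operations.
\end{theorem}

The proof is given in Subsection~5.2.

\subsection{The lower bound}

\begin{theorem}\label{thNW}
On the piecewise Lipschitz calipers with {\rm(L3)} and {\rm(L4)} global, every algorithm with error $\eta$ has cost at least $(1-2\eta)NW/80$.
\end{theorem}

The proof is given in Subsection~5.3.

Thus Algorithm~F makes the optimal number of evaluations up to a constant factor. We do not know whether the total number of operations can also be reduced to $O(NW)$. For $W=N$, this would mean matching an arbitrary bipartite graph with $N$ vertices in $O(N^2)$ operations (see Lemma~\ref{lemreal}).

\section{The case of a continuous caliper}

Algorithm~A makes at most $N-1$ evaluations. This number is exactly optimal for deterministic algorithms, and the Lipschitz constant 1 is a sharp threshold.

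\begin{theorem}\label{thLip}
On the calipers with {\rm(L1)--(L4)} global, every algorithm with error $\eta$ has cost at least $(1-2\eta)(N-1)$. For any $\varepsilon>0$, on the calipers that are Lipschitz with constant $1+\varepsilon$ in each argument, every algorithm with error $\eta$ has cost at least $(1-2\eta)\lfloor N^2/4\rfloor$.
\end{theorem}

The proof is given in Subsection~5.3.

\section{Proofs}

\subsection{Proof for Algorithm E}

Let $p\prec z\prec q$, where $p$ and $q$ are partners. Then
\begin{itemize}
\item[(a)] if $z$ has the same group and piece as $p$, it is a partner of $q$;
\item[(b)] if $z$ has the same group and piece as $q$, it is a partner of $p$.
\end{itemize}
Indeed, the replacement reduces the distance by some $t\ge0$ and reduces the caliper by at most $t$. For (a) this follows from (L1) if $p$ is treated and from (L4) if $p$ is a control. For (b) it follows from (L2) if $q$ is a control and from (L3) if $q$ is treated. If the inequality used is global, the condition on the piece can be dropped.

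Two feasible pairs $(x,y')$ and $(x',y)$ \emph{cross} if $x\prec x'$ are treated and $y\prec y'$ are controls. The next lemma is the exchange argument of Glover (1967) and Ruzankin (2017), in the form we need.

\begin{lemma}\label{lemgreedy}
Suppose that {\rm(a)} holds regardless of pieces. Then the following rules give the same matching, and it is maximal:
\begin{itemize}
\item[\rm(R1)] each subject in turn takes its first unmatched earlier partner, if any;
\item[\rm(R2)] each control in turn takes its first unmatched partner, if any;
\item[\rm(R3)] each treated subject in turn takes its first unmatched partner, if any.
\end{itemize}
If {\rm(b)} also holds regardless of pieces, this is the matching of Algorithm~A, and crossing pairs $(x,y')$, $(x',y)$ can be replaced by the feasible pairs $(x,y)$, $(x',y')$.
\end{lemma}

\noindent{\bf Proof.}
Let $(x,y')$ and $(x',y)$ cross. Either $x\prec x'\prec y'$ or $y\prec y'\prec x'$, so $(x',y')$ is feasible by (a). In the same way, (b) gives the feasibility of $(x,y)$.

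Let $p$ be the first subject. If it has no partner, it can be deleted. Otherwise, let $q$ be its first partner. Each rule matches $p$ to $q$ and treats the other subjects as if these two were absent. Some maximal matching also contains this pair. Indeed, if a maximal matching leaves $p$ or $q$ unmatched, we can insert the pair after removing at most one other. If it matches them to $q'\succ q$ and $p'\succ p$, these two pairs cross, and we can match $p$ to $q$ and $p'$ to $q'$. The first assertion follows by induction.

Under (b), if $p$ has a partner, then the first subject of the other group is one. Hence Algorithm~A makes the same choices. This proves the lemma.

\medskip
\noindent{\bf Proof of Theorem~\ref{thE}.}
Here (a) holds regardless of pieces. So, among the subjects of the other group that precede $p$, the partners of $p$ form a final segment. In particular, the test $F(p,q)$ tells whether $p$ has an unmatched earlier partner.

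Consider a call $\mathit{first}(p,q)$. If $h>0$, the $h$-th subject of the other group precedes, and is not a partner of, some $p_0\preceq p$ from the group and piece of $p$. By (b), it is not a partner of $p$. Hence the index of the first partner of $p$ always exceeds $h$. When the while-loop ends, $F(p,\min\{h+W,q\})$ holds. Thus the function returns the index of the first partner, and the algorithm follows rule (R1).

The main loop makes at most $N$ evaluations outside the function. Each of the at most $W$ counters of the treated subjects advances at most $L/W$ times, and each counter of the controls at most $K/W$ times. These advances account for at most $N$ evaluations. Each of the $M$ calls makes at most $1+\lceil\log W\rceil$ further evaluations. The total is at most
$$2N+2M+M\log W\le 3N+M\log W.$$
There are $O(N)$ deletions and queries in the lists of unmatched subjects. This proves the theorem.

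\subsection{Proof for Algorithm F}

A \emph{$W$-graph} is a bipartite graph whose vertices are linearly ordered and divided into at most $W$ consecutive pieces so that (a) and (b) hold. The feasible pairs form a $W$-graph, and induced subgraphs of $W$-graphs are $W$-graphs. We keep the same terminology for all $W$-graphs and define their halves as in Subsection~3.1. Within one piece, all of Lemma~\ref{lemgreedy} applies.

For a set $A$ of vertices, let $\nu(A)$ be the size of a maximal matching in $A$, and let $\alpha(A)$ be the largest size of an independent subset of $A$. By K\"onig's theorem, $\alpha(A)=|A|-\nu(A)$.

A \emph{run} is a set of consecutive subjects of one group within one piece. By (a) and (b), the partners of a subject within any given piece form a run. Fix one of the two halves, and write $A'$ for the part of $A$ that lies in it. A run $I$ meets at most two of the three lists, each in consecutive items. Therefore
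\begin{equation}\label{run}
\big|\,|I|-2|I'|\,\big|\le2.
\end{equation}

\begin{lemma}\label{lemruns}
If $I$ is a run of treated subjects and $J$ is a run of controls in the same piece, then $\nu(I\cup J)\le2\nu(I'\cup J')+3$.
\end{lemma}

\noindent{\bf Proof.}
We may assume that $I$ and $J$ are nonempty, and ignore the other pieces. Let $(x_l,y_l)$, $l=1,2,\dots$, be the pairs of Algorithm~A in the piece. Both $x_l$ and $y_l$ increase with $l$. Hence one of the sets $\{l: x_l\prec\min I\}$ and $\{l: y_l\prec\min J\}$ contains the other. By the symmetry between the groups, suppose that the first contains the second.

Apply rule (R2) twice, first to the whole piece and then to $I\cup J$. When the first control of $J$ has its turn, all of $I$ is unmatched in both processes. We claim that, from then on, every subject of $I$ unmatched in the second process is unmatched in the first. Suppose that this holds before the turn of $y\in J$. If $y$ takes $x$ in the second process, it takes $x$ or an earlier subject in the first. Consequently, if the subject taken in the first process is available in the second, it is taken there too. This proves the claim.

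Put $\Lambda=\{l: y_l\in J,\ x_l\preceq\max I\}$, which is a set of consecutive integers. For $l\in\Lambda$, let $r_l$ be the last partner of $y_l$ not later than $\max I$. By the preceding paragraph, the second process matches only controls $y_l$ with $l\in\Lambda$, each to a subject of the run $[x_l,r_l]$. All subjects of this run are partners of $y_l$. The sequence $r_l$ is nondecreasing: if $l<k$ and $r_k\prec r_l$, then $(x_k,y_k)$ and $(r_l,y_l)$ cross, so $r_l$ is a partner of $y_k$, contrary to the definition of $r_k$. Since the second process gives a maximal matching, $\nu(I\cup J)\le|\Lambda|$ and, for every $k\in\Lambda$,
\begin{equation}\label{cover}
\nu(I\cup J)\le|\{x\in I:x\preceq r_k\}|+|\{l\in\Lambda:l>k\}|.
\end{equation}

Let $\Lambda'$ consist of those $l\in\Lambda$ for which the pair $(x_l,y_l)$ lies in the chosen half, that is, of every second element of $\Lambda$. Let the controls $y_l$, $l\in\Lambda'$, in turn take the first unmatched subject of $I'\cap[x_l,r_l]$. If all of them succeed, then
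$$\nu(I\cup J)\le|\Lambda|\le2|\Lambda'|+1\le2\nu(I'\cup J')+1.$$

Otherwise, let $y_k$ be the last one that fails. We show that all $x\in I'$ with $x\preceq r_k$ are matched before its turn. Suppose that such an $x$ is still unmatched. Then $x\prec x_k$, since $y_k$ fails. Consider $l\in\Lambda'$ with $l\le k$. If $x_l\preceq x$, then $y_l$ takes no subject later than $x$, because $x$ is available. If $x_l\succ x$, then $x_l\in I'$, and by induction on $l$ the control $y_l$ finds $x_l$ unmatched and takes it. In particular, $y_k$ takes $x_k$, a contradiction.

The controls after $y_k$ all succeed, so
$$\nu(I'\cup J')\ge|\{x\in I':x\preceq r_k\}|+|\{l\in\Lambda':l>k\}|.$$
The two terms in (\ref{cover}) exceed twice the corresponding terms here by at most 2 and 1, respectively. This proves the lemma.

\begin{lemma}\label{lemhalf}
If $G'$ is either half of a $W$-graph $G$, then $|\nu(G)-2\nu(G')|\le11W$.
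\end{lemma}

\noindent{\bf Proof.}
Let $Z$ be a largest independent set in $G'$. Let $I_u$ and $J_u$ be the smallest runs of $G$ containing, respectively, the treated subjects and the controls of $Z$ in the $u$-th piece. No feasible pair joins $I_u$ to $J_v$ for $u\ne v$. Otherwise, by (a) and (b), the last subject of the earlier run and the first subject of the later run would be partners, and both belong to $Z$. Hence, by K\"onig's theorem, (\ref{run}) and Lemma~\ref{lemruns},
$$\alpha(G)\ge\sum_u\alpha(I_u\cup J_u)\ge\sum_u\big(2\alpha(I_u'\cup J_u')-7\big)\ge2\alpha(G')-7W.$$
Also $|G|\le2|G'|+4W$ by (\ref{run}). Therefore $\nu(G)\le2\nu(G')+11W$.

The same holds for the other half $G''$. Since $\nu(G')+\nu(G'')\le\nu(G)$, we get
$$2\nu(G')\le2\nu(G)-2\nu(G'')\le\nu(G)+11W.$$
This proves the lemma.

\begin{lemma}\label{lemdouble}
Let $G$ be a $W$-graph with $N\ge W$ vertices. From a matching $\mathcal M'$ in its even half, one can construct in $O(N)$ operations a matching in $G$ with at least $2|\mathcal M'|-37W$ pairs.
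\end{lemma}

\noindent{\bf Proof.}
Call a pair \emph{inner} if it lies in one piece, and \emph{outer} otherwise. In an outer pair of $\mathcal M'$, the earlier subject \emph{looks right} and the later one \emph{looks left}. In each piece and each group, mark the last subject that looks right, if there is one. Delete from $\mathcal M'$ the pairs of the marked subjects. At most $2W$ pairs are lost, and from now on only the remaining pairs are considered.

For every subject $z$ that looks left, create two \emph{left requests}. Each can be served by any subject $p\preceq z$ of $G$ from the group and piece of $z$. For every $z$ that looks right, create two \emph{right requests} in the same way, with $p\succeq z$. If all requests are served by distinct subjects, then (a) and (b) turn each outer pair into two feasible pairs.

Fix a piece containing $m'$ inner pairs of $\mathcal M'$ and $d$ subjects of outer pairs. Put $m=\max\{0,2m'-33\}$. It suffices to find, in time linear in the size of the piece, $m$ disjoint feasible pairs in it such that its other subjects can serve its $2d$ requests. We first prove that such pairs exist and then find them.

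\emph{The requests alone can be served.} Consider one group. Every even-numbered item of a list is preceded by an odd-numbered one. So at least $2s$ subjects of the group and piece lie at or before the $s$-th subject that looks left. The $s$-th subject from the end that looks right has at least $s+1$ such subjects of the even half at or after it, including the marked one. By (\ref{run}), it has at least $2s$ such subjects of $G$ there. Thus the first subjects of the group can serve the left requests in order, and the last ones can serve the right requests. These two sets are disjoint, since the even half contains at most half of the group in this piece.

\emph{The $m$ pairs exist.} Form a graph $H$ from the piece and its requests. Each request is joined to the subjects that can serve it, and is assigned to the opposite group. Place the left requests before the piece and the right requests after it. Order the requests of each kind by their subjects $z$, keeping the two copies adjacent. Moving a left request later, or a subject that serves it earlier, preserves the edge, and symmetrically for right requests. Hence $H$ is a 3-graph.

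The first and third pieces of $H$ have no inner edges. So the even half of $H$ consists of the even half of our piece and one request for each $z$. It has a matching of size $m'+d$, in which each $z$ serves its own request. Lemma~\ref{lemhalf} gives
$$\nu(H)\ge2m'+2d-33.$$
Start from a matching that serves all the requests and augment it to a maximal one. The requests stay matched, so at least $m$ pairs lie inside the piece. Keep $m$ of them and remove their crossings by Lemma~\ref{lemgreedy}. Numbering each group within the piece, we obtain feasible pairs $(i_k^*,j_k^*)$, $k=1,\dots,m$, increasing in both coordinates, whose complement can serve all the requests.

\emph{The $m$ pairs can be found.} Suppose that the treated subjects $i_1<\cdots<i_m$ are used in pairs. Let $t_1\le t_2\le\cdots$ be the indices of the treated subjects that look left, each listed twice. We have seen that $t_s\ge s$. The unused subjects can serve these left requests if and only if, for every $s$, at least $s$ of the first $t_s$ subjects are unused. Equivalently,
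$$i_{t_s-s+1}>t_s\quad\mbox{whenever }t_s-s+1\le m.$$
Thus the left requests impose lower bounds on the individual indices $i_k$. Since $m$ is fixed, the right requests likewise impose upper bounds. There are at least as many unused treated subjects as requests for them, because this is so for the $i_k^*$. Hence, if all the bounds hold, the first unused subjects can serve the left requests and the last ones the right requests. The same applies to the controls.

Put $i_0=j_0=0$. For $k=1,\dots,m$, start from the least $i>i_{k-1}$ and $j>j_{k-1}$ that satisfy the lower bounds for $i_k$ and $j_k$. While $(i,j)$ is not feasible, increase the index of the earlier subject. Then put $(i_k,j_k)=(i,j)$.

We check by induction that $i_k\le i_k^*$ and $j_k\le j_k^*$. The search starts with $i\le i_k^*$ and $j\le j_k^*$. If $i=i_k^*$, $j\le j_k^*$, and the treated subject is the earlier one, then $(i,j)$ is feasible by (b). So $i$ is never increased beyond $i_k^*$, and the same holds for $j$. Therefore the pairs $(i_k,j_k)$ satisfy the upper bounds as well. The indices only move forward, so the construction takes linear time.

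Over all pieces we obtain at least $2(|\mathcal M'|-2W)-33W$ pairs, where $|\mathcal M'|$ is the original size. This proves the lemma.

\medskip
\noindent{\bf Proof of Theorem~\ref{thF}.}
The output has no augmenting path, so it is maximal. By Lemmas~\ref{lemhalf} and~\ref{lemdouble}, the while-loop makes at most $48W$ augmentations. This is also true when there are at most $W$ subjects.

Before the loop we tabulate, for each treated subject and each nonempty piece, its run of partners in that piece. Fix two pieces $u$ and $v$, possibly equal, with $K_u$ treated subjects in $u$ and $L_v$ controls in $v$. For each treated $x$ in $u$, find the first control in $v$ that follows $x$ and is not its partner (or the end of $v$, if there is none). By (b), this position determines all later partners of $x$ in $v$. By (a), it does not move back as $x$ advances. So one pass with $O(K_u+L_v+1)$ operations finds all these positions. A pass in the opposite direction finds the earlier partners. The whole table takes $O(NW)$ operations, including evaluations.

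An augmenting path is found by breadth-first search from the unmatched treated subjects. Keep the controls not yet reached in the structure of Gabow and Tarjan. For each treated subject reached, list and delete the remaining controls in each of its at most $W$ runs. One search takes $O(NW)$ operations and no evaluations.

Thus, apart from the recursive call, the algorithm makes $O(NW)$ evaluations and $O(NW^2)$ operations. The even half has at most $N/2$ subjects, so summing over the recursion preserves both bounds. This proves the theorem.

\subsection{Proofs of the lower bounds}

Call a pair of scores \emph{critical} for an input if the class contains an input with the same scores and pieces but a different $M$, whose caliper agrees with the given one at all other pairs of scores. We use the standard sensitivity argument (see Nisan, 1991):
\begin{equation}\label{sens}
\mbox{a critical pair is evaluated with probability at least }1-2\eta.
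\end{equation}
Indeed, run the algorithm on both inputs with the same random bits. Unless it evaluates the pair, it gives the same answer twice, and one of the answers is wrong.

Our examples have large scores. Shifting the scores, and scaling them together with the caliper, moves them into $(0,1)$ without affecting any assumption.

\begin{lemma}\label{lemreal}
Let $X_i=i$, $Y_j=K+j$, $0<\varepsilon\le1$, and let $(b_{ij})$ be a $K\times L$ matrix of zeros and ones. Choose some scores other than $X_1$ and $Y_1$ as \emph{cuts}, and let a new piece, closed on the left, begin at each cut. There is a caliper with {\rm(L3)} and {\rm(L4)} global such that
$$c(X_i,Y_j)=Y_j-X_i-\varepsilon(1-b_{ij}),$$
so that $(i,j)$ is feasible exactly when $b_{ij}=1$. It has the following properties.
\begin{enumerate}
\item Suppose that $b_{ij}\le b_{i+1,j}$ whenever $X_{i+1}$ is not a cut, and $b_{ij}\ge b_{i,j+1}$ whenever $Y_{j+1}$ is not a cut. Then $c$ is piecewise Lipschitz. If, in addition, no treated score is a cut, then {\rm(L1)} is global.
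\item If there are no cuts, then, for any matrix, $c$ is Lipschitz with constant $1+\varepsilon$ in each argument.
\end{enumerate}
\end{lemma}

\noindent{\bf Proof.}
For a score $k$, put $\lambda_k(z)=\max\{0,1-|z-k|\}$, with two exceptions for $z<k$: there $\lambda_k(z)=0$ if $k$ is a cut, and $\lambda_k(z)=1$ if $k$ is $X_1$ or $Y_1$. Define
$$\beta_j(x)=1-\sum_i\lambda_{X_i}(x)(1-b_{ij}),\qquad \beta(x,y)=\sum_j\lambda_{Y_j}(y)\beta_j(x),$$
$$c(x,y)=\max\{0,\ y-x-\varepsilon+\varepsilon\beta(x,y)\}.$$
In each sum the weights $\lambda$ add up to at most 1. We have $\beta(X_i,Y_j)=b_{ij}$, which gives the stated values of $c$.

The function $\beta_j$ is constant before $X_1$ and after $X_K+1$. On $[X_i,X_i+1)$ it goes linearly from $b_{ij}$ to $b_{i+1,j}$, unless $i=K$ or $X_{i+1}$ is a cut, in which case it goes linearly to 1. Similarly, $\beta(x,\cdot)$ is constant before $Y_1$ and after $Y_L+1$. On $[Y_j,Y_j+1)$ it goes linearly from $\beta_j(x)$ to $\beta_{j+1}(x)$, unless $j=L$ or $Y_{j+1}$ is a cut, in which case it goes linearly to 0.

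Thus all slopes of $\beta$ lie in $[-1,1]$. Its only jumps are downward jumps in $x$ at treated cuts and upward jumps in $y$ at control cuts. Hence $c$ is nonincreasing in $x$ and nondecreasing in $y$, which gives (L3) and (L4). Property 2 follows as well. Under the assumptions of property 1, the slopes of $\beta$ are nonnegative in $x$ and nonpositive in $y$. This gives (L1) between treated cuts and (L2) between control cuts, and proves the lemma.

\medskip
Every value of this caliper is determined by at most four entries of the matrix. So allowing evaluations at arbitrary points of the plane would reduce the bounds obtained from the lemma by at most a factor of 4.

\medskip
\noindent{\bf Proof of Theorem~\ref{thlog}.}
Put $n=\lfloor N/2\rfloor$ and $w=\min\{W,n\}$. Divide $1,\dots,n$ into $w$ nonempty consecutive blocks of sizes $n_v\le\lceil n/w\rceil\le 2n/w$. Let $T$ be the set of permutations $\tau$ of $1,\dots,n$ that increase on each block. Then
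\begin{equation}\label{count}
|T|=\frac{n!}{n_1!\cdots n_w!}\ge\frac{(n/e)^n}{(2n/w)^n}=\Big(\frac{w}{2e}\Big)^n.
\end{equation}
For $\tau\in T$ and $i,j\le n$, let $b_{ij}=1$ exactly when $i\ge\tau_j$. If $N$ is odd, append a control with a zero column. Apply Lemma~\ref{lemreal} with $\varepsilon=1$ and with a cut at the first control of each block but the first. There are $w$ pieces, and the caliper belongs to the required class.

Matching control $j$ to treated subject $\tau_j$ gives $M=n$. Each pair $(\tau_j,j)$ is critical. Indeed, setting its entry to zero replaces $\tau_j$ by $\tau_j+1$ and preserves the assumptions of the lemma. After this change, the first $\tau_j$ treated subjects have only $\tau_j-1$ partners in all, so $M<n$.

Let $\tau$ be uniform on $T$ and independent of the random bits $\rho$ of the algorithm. Let $Q$ be the number of evaluations, $\Pi$ the sequence of their results, and $\Delta$ the set of those $j$ for which $(\tau_j,j)$ is evaluated. By (\ref{sens}), ${\bf E}|\Delta|\ge(1-2\eta)n$. Each evaluation has two possible results. For fixed $\rho$, the possible sequences $\Pi$ therefore form a binary prefix code, and the conditional entropy satisfies ${\bf H}(\Pi\mid\rho)\le{\bf E}Q$.

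Given $\rho$, $\Pi$ and $\Delta$, we know $\tau_j$ for $j\in\Delta$: it is the least $i$ for which $(i,j)$ was evaluated and found feasible. To determine the rest of $\tau$, it suffices to name the block in which each of the other $n-|\Delta|$ values occurs. Since $\Delta$ has at most $2^n$ values,
$$\log|T|={\bf H}(\tau\mid\rho)\le{\bf E}Q+n+(n-{\bf E}|\Delta|)\log w.$$
Together with (\ref{count}), this gives
$${\bf E}Q\ge(1-2\eta)\,n\log w-(2+\log e)n.$$
Finally, $(2+\log e)n\le1.8N$ and, since $w\ge W/3$,
$$n\log w\ge\tfrac12N\log W-\tfrac12\log N-\tfrac12N\log3\ge\tfrac12N\log W-1.1N.$$
This proves the theorem.

\medskip
\noindent{\bf Proof of Theorem~\ref{thtree}.}
Use the same blocks and the same set $T$, with $n=K$ and $w=W$. Let $v(j)$ be the number of the block containing $j$, and put
$$g(y)=2n\min\big\{W,\max\{1,\lfloor y/(2n)\rfloor\}\big\}.$$
Given $z\in\mathbb R^n$, check in $O(n)$ operations that $z\in[1,n]^n$, that $z$ is nondecreasing on each block, and that $\sum_jz_j=n(n+1)/2$. Reject $z$ if a check fails. Otherwise, apply the given tree to the sorted scores $X_i=i$ and $Y_j=2nv(j)+z_j$.

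Here $g(Y_j)=2nv(j)$, so $(i,j)$ is feasible exactly when $z_j\le i$. Thus $M=n$ if and only if $z\le\pi$ coordinatewise for some permutation $\pi$. The condition on the sum forces $z=\pi$. Hence the combined tree accepts exactly the finite set $T$.

By the theorem of Ben-Or (1983), a tree deciding membership in a subset of $\mathbb R^n$ with $C$ connected components has depth at least $\gamma_1\log C-\gamma_2n$, where $\gamma_1,\gamma_2>0$ are absolute constants. Taking $C=|T|$ and using (\ref{count}) proves the theorem.

\medskip
\noindent{\bf Proof of Theorem~\ref{thNW}.}
Put $w=\lfloor(W+2)/4\rfloor$, $r=2w-1$ and $m=\lfloor N/(2r)\rfloor$. Then $2r\le W\le N$, $w\ge W/5$ and $m\ge N/(8w)$. Let each group consist of $r$ consecutive blocks of $m$ subjects, with a cut at the beginning of each block but the first. The \emph{level} of a subject is its position within its block.

For each level $s$, choose a \emph{marked cell} in $\{1,\dots,w\}^2$. For a treated subject of block $u$ and level $s$, and a control of block $v$ and level $t$, let the matrix entry be 1 if $s>t$ and 0 if $s<t$. If $s=t$, let it be 1 exactly when $u>w$, or $v>w$, or $(u,v)$ is the marked cell of this level. Append $N-2rm$ controls with zero columns. The monotonicity assumptions of Lemma~\ref{lemreal} hold whatever the entries with $s=t$ are. With $\varepsilon=1$, we obtain a caliper of the required class with $2r-1$ pieces.

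A matching with $rm$ pairs uses all the subjects in the blocks. The sums of the levels in the two groups are equal, and $s\ge t$ in every pair, so $s=t$ in every pair. Each level can be matched completely: use the marked cell, match the other $w-1$ treated subjects with $u\le w$ to the controls with $v>w$, and match the rest arbitrarily. If the marked entry is set to zero, the $w$ treated subjects with $u\le w$ have only $w-1$ partners in their level. Hence $M=rm$ and every marked pair is critical.

Choose the marked cells independently and uniformly. Fix a level $s$, the other marks, and the random bits. Suppose that, on the input with no mark at level $s$, the algorithm evaluates $k$ distinct cells among the $w^2$ cells of this level. With the mark present, it behaves in the same way until it evaluates the mark. So it finds the mark with probability $k/w^2$. It evaluates at least $l$ of these cells if the mark is the $l$-th of the $k$ cells, and $k$ of them otherwise. The mean is at least $k/2$.

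By (\ref{sens}), the average of $k/w^2$ over the other marks and the random bits is at least $1-2\eta$. Summing over the levels, the expected number of evaluations is at least
$$(1-2\eta)\frac{mw^2}{2}\ge(1-2\eta)\frac{NW}{80}.$$
This proves the theorem.

\medskip
\noindent{\bf Proof of Theorem~\ref{thLip}.}
Assign the scores $1,\dots,N$ alternately to the two groups and take $c\equiv3/4$. Then $M=0$. For each of the $N-1$ pairs $(x_0,y_0)$ of neighboring scores, the caliper
$$\max\{3/4,\ 1-|x-x_0|-|y-y_0|\}$$
satisfies (L1)--(L4) globally, gives $M=1$, and equals $3/4$ at all other pairs of scores. So these pairs are critical, and (\ref{sens}) gives the first bound.

For the second bound we may assume $\varepsilon\le1$. Apply Lemma~\ref{lemreal} with no cuts to the zero matrix of size $\lfloor N/2\rfloor\times\lceil N/2\rceil$. Changing any entry to 1 changes $M$, so all $\lfloor N^2/4\rfloor$ pairs are critical. This proves the theorem.

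\subsection{Proof of the classification}

\noindent{\bf Proof of Theorem~\ref{thclass}.}
Reflecting the real line interchanges (L1) with (L3), and (L2) with (L4). Exchanging the groups interchanges (L1) with (L4), and (L2) with (L3). Neither operation changes the complexity. Enlarging $S$ makes the class smaller.

Theorem~\ref{thLip} gives the lower bound $\Omega(N)$ for every $S$. In case 1 it is attained by Algorithm~A. In case 3, the set $S$ is contained in $\{$(L3), (L4)$\}$ up to symmetry, so Theorems~\ref{thF} and~\ref{thNW} apply.

In case 2, the set $S$ is contained in $\{$(L1), (L3), (L4)$\}$ up to symmetry. Theorem~\ref{thlog} and the bound $\Omega(N)$ together give $\Omega(N\log W)$. For the upper bound, we may assume by symmetry that $S$ contains either (L1) and (L4), or (L1) and (L3). The first possibility is covered by Theorem~\ref{thE}.

Under the second, (a) and (b) hold regardless of pieces whenever $z$ is treated. So the partners of each control form an interval of treated subjects. Go through the controls in order. For each one, test the last treated subject preceding it and, if they are partners, call the function $\mathit{first}$. For controls, the analysis of this function in Subsection~5.1 uses only global (L1) and piecewise (L2). This finds the earlier partners of all controls, and the reflected procedure finds the later ones, in $O(N\log W)$ operations in all. A maximal matching of a bipartite graph in which the neighborhoods on one side are intervals with given endpoints can be found in $O(N)$ operations (Gabow and Tarjan, 1985; Steiner and Yeomans, 1996). This proves the theorem.

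\end{document}
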